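\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithmic,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{The step growth bound in the Malitsky--Pock linesearch is sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual linesearch of Malitsky and Pock starts from the previous
step multiplied by at most $\sqrt{1+\theta_{k-1}}$, where $\theta_{k-1}$ is
the ratio of the last two steps. This limits the growth factor to the golden
ratio. We show that with the factor $\sqrt{1+\theta_{k-1}+\e_k}$, where
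$(\e_k)$ is bounded and nonnegative, the iterates converge on all solvable
finite-dimensional convex problems if and only if $\sum_k\e_k<\infty$.
Otherwise they are unbounded on a problem with two primal variables and one
linear constraint. For a constant $\e_k=\e>0$, or a fixed factor above the
golden ratio, the iterates and the ergodic gap grow exponentially on a
problem with a unique saddle point. Such examples exist for every linesearch
tolerance in $(0,1)$, however small. They depend on the parameters of the
method, as does the dimension of the second one.
\end{abstract}

\bigskip

This work asks how fast the steps may grow in the primal-dual algorithm with
linesearch (PDAL) of Malitsky and Pock~\cite{MP}, a version of the
Chambolle--Pock method~\cite{CP} that needs no operator norm. PDAL restricts
its steps $\tau_k$ in two ways. A local test with a tolerance
$\delta\in(0,1)$ replaces the usual norm condition. In addition, the first
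trial step may not exceed $\tau_{k-1}\sqrt{1+\theta_{k-1}}$, where
$\theta_k=\tau_k/\tau_{k-1}$. Consequently $\theta_k$ never exceeds the
golden ratio $\varphi=(1+\sqrt5)/2$. For fixed steps the sharp form of the
norm condition is known, see~\cite{BUG}. Our subject is the second
restriction, which enters~\cite{MP} to make a sum telescope.

Square root bounds of this kind were later used in adaptive gradient
methods~\cite{MM20,MM23,LTP} and in adaptive primal-dual
methods~\cite{VMC,LTSP}. The closest negative result that we know is due to
Malitsky and Mishchenko~\cite[Theorem~1]{MM23}: adaptive gradient descent
can diverge if the growth bound is removed altogether. For that method,
however, the golden ratio is not a barrier. The factor $\sqrt{c+\theta}$ is
admissible for every $c\in(1,2)$, provided that the local curvature bound is
tightened \cite[Section~2.1]{MM23}, \cite[Theorem~1.1]{LTP}. Likewise, the
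primal-dual linesearch of Chang, Yang and Zhang~\cite{CYZ}, which uses
averaging in place of extrapolation, can be tuned to any growth factor in
$(1,2)$. One would therefore expect that PDAL also tolerates faster growth
once $\delta$ is small enough.

We show that it does not. Fix any admissible parameters of PDAL and any
bounded nonnegative sequence $(\e_k)$. Then the factor
$\sqrt{1+\theta_{k-1}+\e_k}$ gives convergence on all solvable
finite-dimensional convex problems exactly when $(\e_k)$ is summable. The
positive half of this statement also removes two assumptions made
in~\cite[Theorem~1]{MP}, namely continuity of the primal function on its
domain and boundedness of the steps. For a constant excess $\e>0$, and for
simple rules such as doubling the previous step, the failure is much
stronger. There is a problem with a unique saddle point on which the steps
stay bounded, while the iterates and the ergodic gap grow exponentially.

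The mechanism is the following. Consider a linear constraint, and suppose
that the step grows by a factor $\gamma$ while the residual of the
constraint shrinks by the factor $\gamma/(1+\gamma)$. Then the extrapolated
point is feasible, the dual variable does not move, and the test is passed
for every $\delta$. Meanwhile the product of the step and the residual is
multiplied by $\gamma^2/(1+\gamma)$, which exceeds $1$ precisely when
$\gamma>\varphi$. A large value of this product lets us drag a coordinate
that the constraint does not see far from a solution.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:ls} states the algorithm and proves convergence for a
summable excess. Section~\ref{sec:div} gives the example in the plane, and
Section~\ref{sec:exp} the example with exponential growth.

\section{Preliminaries}\label{sec:prelim}
Throughout, $X$ and $Y$ are finite-dimensional Euclidean spaces, and the
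problem is
\begin{equation}\label{saddle}
  \min_{x\in X}\max_{y\in Y}\ \lr{Kx,y}+g(x)-f^*(y).
\end{equation}
We always assume that $K$ is linear, that $g$ and $f^*$ are proper, convex
and lower semicontinuous, and that a saddle point exists. We write $z=(x,y)$
and $s_+=\max\{s,0\}$. A saddle point $\hat z=(\hat x,\hat y)$ defines the
nonnegative functions
\[
 P_{\hat z}(x)=g(x)-g(\hat x)+\lr{K^*\hat y,x-\hat x},\qquad
 D_{\hat z}(y)=f^*(y)-f^*(\hat y)-\lr{K\hat x,y-\hat y},
\]
whose sum is the gap $\mathcal G_{\hat z}(x,y)$. The saddle points form a
product set $\hat X\times\hat Y$. Hence, for any fixed $\hat x_0\in\hat X$,
\begin{equation}\label{Paffine}
 P_{\hat z}(x)=g(x)-g(\hat x_0)+\lr{K^*\hat y,x-\hat x_0}.
\end{equation}
Thus $P_{\hat z}(x)$ depends on $\hat z$ only through $K^*\hat y$, and this
dependence is affine.

In our examples the iterates are chosen first and the function afterwards,
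as in the resisting oracle technique~\cite{NY}. We use the standard
principle of convex interpolation, see e.g.~\cite{THG}. If $\ell_k$ are
affine functions with gradients $\xi^k$, then
\begin{equation}\label{interp}
 \ell_n(x^k)\le\ell_k(x^k)\quad\forall n,k
 \qquad\Longrightarrow\qquad
 \xi^k\in\partial\bigl(\sup\nolimits_n\ell_n\bigr)(x^k)\quad\forall k.
\end{equation}

\section{Linesearch}\label{sec:ls}
Algorithm~\ref{alg} is PDAL with an unspecified trial factor $\gamma_k$. The
method of~\cite{MP} is the case $\gamma_k\le\sqrt{1+\theta_{k-1}}$.

\begin{algorithm}[!ht]
\caption{\textit{PDAL with trial factors $\gamma_k\ge1$}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in X$, $y^1\in Y$, parameters $\tau_0,\beta>0$
and $\mu,\delta\in(0,1)$; $\theta_0=1$.
\STATE \textbf{Iteration $k\ge1$:}
\STATE 1. Let $x^k=\prox_{\tau_{k-1}g}(x^{k-1}-\tau_{k-1}K^*y^k)$.
\STATE 2. Try $\tau_k=\gamma_k\mu^i\tau_{k-1}$ for $i=0,1,\dots$, each time
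forming
\[
 \theta_k=\frac{\tau_k}{\tau_{k-1}},\quad
 \bar x^k=x^k+\theta_k(x^k-x^{k-1}),\quad
 y^{k+1}=\prox_{\beta\tau_kf^*}(y^k+\beta\tau_kK\bar x^k),
\]
and accept the first trial for which
\begin{equation}\label{test}
 \sqrt\beta\,\tau_k\|K^*(y^{k+1}-y^k)\|\le\delta\|y^{k+1}-y^k\|.
\end{equation}
\end{algorithmic}
\end{algorithm}

The parameters $\tau_0,\beta,\mu,\delta$ are arbitrary and fixed from now
on. Replacing $y$, $K$, $f^*$ by $y/\sqrt\beta$, $\sqrt\beta K$,
$f^*(\sqrt\beta\,\cdot)$ turns a run with parameter $\beta$ into a run with
parameter $1$. So we take $\beta=1$ in all proofs. Since $\gamma_k\ge1$ and
every rejected step exceeds $\delta/\|K\|$, we have
\begin{equation}\label{t}
 \tau_k\ge t:=\min\{\tau_0,\ \mu\delta/\|K\|\}\qquad\forall k.
\end{equation}

We need one estimate from the proof of~\cite[Theorem~1]{MP}. For every
saddle point $\hat z$ and $k\ge2$,
\begin{equation}\label{MPineq}
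 \tfrac12\|z^{k+1}-\hat z\|^2+\tau_k(1+\theta_k)P_{\hat z}(x^k)+d_k
 \le\tfrac12\|z^k-\hat z\|^2+\tau_k\theta_kP_{\hat z}(x^{k-1}),
\end{equation}
where
$d_k=\frac12\|\bar x^k-x^k\|^2+\frac{1-\delta^2}2\|y^{k+1}-y^k\|^2$.
It is derived there from the update formulas and~\eqref{test} alone, before
the growth bound is used.

\begin{theorem}\label{th:conv}
Suppose that $1\le\gamma_k\le\sqrt{1+\theta_{k-1}+\e_k}$, where $\e_k\ge0$
and $\sum_k\e_k<\infty$. Then $(x^k,y^k)$ converges to a saddle point
of~\eqref{saddle}.
\end{theorem}

\begin{proof}
Put
\[
 \rho_k=\frac{\theta_k^2}{1+\theta_{k-1}},\quad
 Q_k(\hat z)=\tau_k(1+\theta_k)P_{\hat z}(x^k),\quad
 \Phi_k(\hat z)=\tfrac12\|z^{k+1}-\hat z\|^2+Q_k(\hat z).
\]
The last term in~\eqref{MPineq} equals $\rho_kQ_{k-1}$, and
$\rho_k\le1+\e_k$. Therefore
\[
 \Phi_k+(1-\rho_k)_+Q_{k-1}+d_k\le(1+\e_k)\Phi_{k-1}.
\]
It follows that $d_k\to0$ and that, for every saddle point $\hat z$,
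\begin{equation}\label{limits}
 \Phi_k(\hat z)\ \text{converges},\qquad
 \sum_k(1-\rho_k)_+Q_{k-1}(\hat z)<\infty.
\end{equation}
In particular, $(z^k)$ is bounded. The two proximal steps give
\[
 -K^*y^k-\frac{\bar x^k-x^k}{\tau_k}\in\partial g(x^k),\qquad
 K\bar x^k-\frac{y^{k+1}-y^k}{\tau_k}\in\partial f^*(y^{k+1}).
\]
Since subdifferentials have closed graphs, $d_k\to0$ and~\eqref{t} show that
every cluster point of $(z^k)$ is a saddle point. We distinguish two cases.

Suppose that $\sum_k(1-\rho_k)_+=\infty$. Take finitely many saddle points
$\hat z_i$ whose affine hull contains all saddle points.
By~\eqref{limits}, $\sum_iQ_k(\hat z_i)\to0$ along a subsequence.
By~\eqref{Paffine}, $Q_k(\hat z)\to0$ along the same subsequence for every
saddle point $\hat z$. Pass to a further subsequence on which
$z^{k+1}\to z^*$. On it $\Phi_k(z^*)\to0$. Hence the whole sequence
$\Phi_k(z^*)$ tends to zero, and $z^k\to z^*$.

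Suppose that $\sum_k(1-\rho_k)_+<\infty$. For large $k$ we have
$\rho_k\ge0.81$, so $\theta_k\ge0.9$ and then
$\theta_{k+1}^2\ge0.81\cdot1.9>1.5$. Thus $\sum_k1/\tau_k<\infty$, and
\eqref{test} shows that $(K^*y^k)$ converges. By~\eqref{Paffine}, any two
cluster points $z',z''$ satisfy $Q_k(z')=Q_k(z'')$. So
$\|z^k-z'\|^2-\|z^k-z''\|^2$ converges. As in Opial's argument, its limit
equals both $\|z'-z''\|^2$ and $-\|z'-z''\|^2$, which gives $z'=z''$.
\end{proof}

\section{Divergence}\label{sec:div}
A \emph{growth rule} specifies $\gamma_k$ as a function of $k$ and
$\tau_0,\dots,\tau_{k-1}$, with $1\le\gamma_k\le\Gamma$ for some constant
$\Gamma$. Let
\[
 A_{l,n}=\prod_{k=l}^n\frac{\gamma_k^2}{1+\gamma_k}.
\]
We consider two properties of a rule. Like the bound $\Gamma$, they refer to
all sequences of the form $\tau_k=\gamma_k\mu^{i_k}\tau_{k-1}$ with integers
$i_k\ge0$.
\begin{description}
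\item[(U)] If $\theta_k=\gamma_k$ for all $k\ge l$, then
$\sup_nA_{l,n}=\infty$.
\item[(E)] There are $c_0>0$ and $\kappa>1$ such that
$A_{l,n}\ge c_0\kappa^{n-l}$ whenever $\theta_k=\gamma_k$ for $l\le k\le n$.
\end{description}

\begin{lemma}\label{lem:rules}
(i) If $(\e_k)$ is nonnegative, bounded and not summable, then
$\gamma_k=\sqrt{1+\theta_{k-1}+\e_k}$ is a growth rule with property (U).

(ii) Let $\Gamma>\varphi$, and let $\psi\colon[0,\Gamma]\to[1,\Gamma]$ be
continuous and nondecreasing, with $\psi(\theta)>\theta$ on $[0,\varphi]$.
Then $\gamma_k=\psi(\theta_{k-1})$ has property (E).
\end{lemma}

\begin{proof}
(i) We can take the positive root of $\Gamma^2=1+\Gamma+\sup_k\e_k$. Without
backtracking,
\[
 A_{l,n}=\frac{\gamma_l^2}{1+\gamma_n}
 \prod_{k=l+1}^n\Bigl(1+\frac{\e_k}{1+\gamma_{k-1}}\Bigr)\to\infty.
\]
(ii) By continuity there are $\gamma>\varphi$ and $d>0$ with
$\psi(\theta)\ge\theta+d$ on $[0,\gamma]$. By monotonicity,
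$\psi(\theta)\ge\min\{\theta+d,\gamma\}$ everywhere. So, without
backtracking, all factors of $A_{l,n}$ except the first
$\lceil\gamma/d\rceil$ are at least $\kappa=\gamma^2/(1+\gamma)>1$. The
remaining factors are at least $1/2$.
\end{proof}

Part (ii) covers every constant factor above $\varphi$, as well as
$\sqrt{1+\theta+\e}$ and $(1+\e)\sqrt{1+\theta}$ for every $\e>0$.

\subsection{A model problem}
All our examples have the form
\begin{equation}\label{model}
 \min_{x=(p,q)\in\R^m\times\R}g(p,q)\quad\text{subject to}\quad p=0.
\end{equation}
This is~\eqref{saddle} with $Y=\R^m$, $K(p,q)=-p$ and $f^*=0$ (for general
$\beta$, divide $K$ by $\sqrt\beta$). Here $t=\min\{\tau_0,\mu\delta\}<1$.
Step~2 becomes
\begin{equation}\label{dual}
 y^{k+1}=y^k-\tau_k\bar p^k,\qquad
 \text{accepted if and only if }\ \tau_k\le\delta\ \text{ or }\ \bar p^k=0.
\end{equation}
Introduce
\[
 w^k=\frac{p^k-p^{k-1}}{\tau_{k-1}},\qquad
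 v_k=\frac{q^k-q^{k-1}}{\tau_{k-1}},\qquad u^k=y^k-w^k.
\]
Then Step~1 is equivalent to
\begin{equation}\label{incl}
 \xi^k:=(u^k,-v_k)\in\partial g(x^k).
\end{equation}
We may therefore choose $y^1$ and $p^0,p^1,\dots$ freely. They determine the
steps and the dual iterates through~\eqref{dual}, and $\gamma_{k+1}$ is
already known when we choose $p^{k+1}$. Afterwards we choose $(q^k)$ and a
convex $g$ satisfying~\eqref{incl}. Since proximal points are unique, the
result is the run of Algorithm~\ref{alg} on this problem.

Let $F^k=(1-\tau_k^2)\bar p^k$. From $\bar p^k=p^k+\tau_kw^k$ we obtain
\begin{equation}\label{free}
 \frac{F^k-p^k}{\tau_k}=w^k-\tau_k\bar p^k=(1-\tau_k^2)w^k-\tau_kp^k,
 \qquad
 u^{k+1}-u^k=\frac{F^k-p^{k+1}}{\tau_k}.
\end{equation}
So $F^k$ is the choice of $p^{k+1}$ that leaves the slope $u$ unchanged.

The next lemma steers the method from rest into the regime described in the
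introduction. Put $n_0=1+\lceil t^{-2}\rceil$.

\begin{lemma}\label{lem:descent}
Let $m=1$ and $p^{l-1}=p^l=b>0$, and define
\[
 p^{k+1}=\max\Bigl\{F^k,\ \frac{\gamma_{k+1}}{1+\gamma_{k+1}}\,p^k\Bigr\},
 \qquad k\ge l.
\]
\begin{description}
\item[(i)] For $k\ge l$ we have $p^k/2\le p^{k+1}\le p^k$,
$u^{k+1}\le u^k$, and $y^l-n_0b\le y^{k+1}\le y^k\le u^k$.
\item[(ii)] There is $r\in(l,l+n_0]$ such that $\tau_k\le\delta$ for
$l\le k<r$, while for $k\ge r$
\[
 \bar p^k=0,\qquad\theta_k=\gamma_k,\qquad
 p^k\le\frac\Gamma{1+\Gamma}\,p^{k-1},\qquad
 \tau_kp^k\ge2^{-n_0}tb\,A_{r,k}.
\]
\end{description}
\end{lemma}

\begin{proof}
By construction, $(1+\gamma_k)p^k\ge\gamma_kp^{k-1}$ for all $k\ge l$. In
particular, $p^k\ge p^{k-1}/2>0$. Call $k$ \emph{tight} if
$(1+\gamma_k)p^k=\gamma_kp^{k-1}$. In that case the first trial gives
$\bar p^k=0$ and is accepted. Then $F^k=0$, so $k+1$ is tight too.

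If $k$ is not tight and $p^k\le p^{k-1}$, then every trial gives
$0<\bar p^k\le p^k$. Hence $\tau_k\le\delta$ and $F^k\le p^k$. By induction,
$(p^k)$ is nonincreasing.

The index $l$ is not tight, and $w^l=0$. As long as $k+1$ is not tight, we
have $p^{k+1}=F^k$, and~\eqref{free} gives
$w^{k+1}=w^k-\tau_k\bar p^k\le-\tau_lb\le-tb$. Each such iteration lowers
$p$ by at least $t^2b$. Since $p$ stays positive, the first tight index
satisfies $r\le l+n_0$.

The dual variable moves only in iterations $l,\dots,r-1$, and each time it
decreases by at most $b$. The inequality $u^{k+1}\le u^k$ follows
from~\eqref{free}, and $y^k\le u^k$ follows from $w^k\le0$. Finally, for
$k\ge r$ we have
$\tau_kp^k=A_{r,k}\tau_{r-1}p^{r-1}\ge2^{-n_0}tb\,A_{r,k}$.
\end{proof}

\subsection{An example in the plane}

\begin{theorem}\label{th:plane}
For every growth rule with property (U) there are a convex Lipschitz
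function $g\colon\R^2\to\R$ and a starting point such that
problem~\eqref{model} with $m=1$ has a saddle point, but the iterates of
Algorithm~\ref{alg} satisfy $\|x^k\|\to\infty$.
\end{theorem}

\begin{proof}
Set $p^0=p^1=b_1=1$, $y^1=0$, $l_1=1$, $N_0=-1$ and $T_0=0$. For
$j=1,2,\dots$ we do the following.

Starting from $p^{l_j-1}=p^{l_j}=b_j$, follow Lemma~\ref{lem:descent}. If we
did so forever, we would have $p^k\to0$ and, by (U),
$\sup_k\tau_kp^k=\infty$. So we can stop at an index $N_j$ with
\begin{equation}\label{Nj}
 b_{j+1}:=p^{N_j}\le b_j/2,\qquad \tau_{N_j}b_{j+1}\ge j2^j,\qquad
 \tau_{N_j}\ge T_{j-1}.
\end{equation}
Put $T_j=\sum_{k=N_{j-1}+1}^{N_j}\tau_k$. Next, keep $p^k=b_{j+1}$ for
$k>N_j$. For these indices $u^k=y^k$, $\tau_k\in[t,\delta]$ and
$y^{k+1}=y^k-\tau_kb_{j+1}$. We continue up to the first index $l_{j+1}$
with
\begin{equation}\label{slide}
 u^{N_j+1}-u^{l_{j+1}}\ge2^{-j}.
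\end{equation}

By Lemma~\ref{lem:descent}(i), the whole sequences $(p^k)$ and $(u^k)$ are
nonincreasing. Moreover,
$u^k\ge y^k\ge-\sum_j(n_0b_j+2^{-j}+b_{j+1})>-\infty$. Hence $u^k$ has a
finite limit $\hat y$.

Now set $q^0=0$ and $v_k=1/T_j$ for $N_{j-1}+2\le k\le N_j+1$. Then $(q^k)$
increases and $q^{N_j+1}=j$. By~\eqref{Nj}, $(v_k)$ is nonincreasing and
tends to zero. Define
\[
 c_k=\sum_{n\ge k}\lr{\xi^n-\xi^{n+1},x^n}
    =\sum_{n\ge k}\bigl[(u^n-u^{n+1})p^n-(v_n-v_{n+1})q^n\bigr].
\]
The terms $(u^n-u^{n+1})p^n$ are nonnegative and summable. The term
$(v_n-v_{n+1})q^n$ vanishes unless $n=N_j+1$ for some $j$, and then it lies
between $0$ and $j/T_j\le2^{-j}b_{j+1}$. So the series converges absolutely
and $c_k\to0$. By~\eqref{slide},
\[
 \sum_{n=N_j+1}^{l_{j+1}-1}(u^n-u^{n+1})p^n\ge2^{-j}b_{j+1}.
\]
Every tail of the series that contains $n=N_j+1$ contains this whole block,
and the blocks are disjoint. Therefore $c_k\ge0$ for all $k$.

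Let $\ell_k(x)=\lr{\xi^k,x}-c_k$ and $g=\sup_k\ell_k$. The function $g$ is
finite and Lipschitz, because $(\xi^k)$ and $(c_k)$ are bounded. We have
\[
 \ell_{n+1}(x^k)-\ell_n(x^k)
 =(u^{n+1}-u^n)(p^k-p^n)+(v_n-v_{n+1})(q^k-q^n).
\]
This is nonnegative for $n\le k$ and nonpositive for $n\ge k$. So
$\ell_n(x^k)$ is largest at $n=k$, and~\eqref{interp} yields~\eqref{incl}.

Finally, $g(p,q)\ge\lim_k\ell_k(p,q)=\hat yp$ and
$g(0)=\sup_k(-c_k)=0$. Thus $(\hat y,0)\in\partial g(0)$, which means that
$\hat x=0$ and $\hat y$ form a saddle point. Since $q^k\to\infty$, the proof
is complete.
\end{proof}

Theorems~\ref{th:conv} and~\ref{th:plane} and Lemma~\ref{lem:rules}(i) give
an exact criterion.

\begin{corollary}\label{cor}
Fix $\tau_0,\beta>0$, $\mu,\delta\in(0,1)$ and a bounded nonnegative
sequence $(\e_k)$. Algorithm~\ref{alg} with
$\gamma_k=\sqrt{1+\theta_{k-1}+\e_k}$ converges for every
problem~\eqref{saddle} and every starting point if and only if
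$\sum_k\e_k<\infty$.
\end{corollary}

\section{Exponential divergence}\label{sec:exp}
In Theorem~\ref{th:plane} the steps are unbounded and the iterates escape
along a ray of solutions. One might hope that bounded steps, a unique
solution or averaging would repair the method. Under (E) they do not. The
$O(1/N)$ bound on the gap in~\cite[Theorem~2]{MP} concerns the primal
average
\[
 X^N=\frac{\tau_1\theta_1x^0+\sum_{k=1}^N\tau_k\bar x^k}
          {\tau_1\theta_1+\sum_{k=1}^N\tau_k}.
\]

\begin{theorem}\label{th:exp}
For every growth rule with property (E) there are a dimension $m$, constants
$\lambda,c>0$ and $\nu>1$, a convex function $g$ with
\[
 \lambda\|x\|^2\le g(x)\le\lambda^{-1}\|x\|^2\qquad\forall x\in\R^{m+1},
\]
and a starting point such that the following holds. The origin is the only
saddle point of~\eqref{model}, the steps of Algorithm~\ref{alg} are bounded,
and for all $N\ge1$ and $y\in Y$
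\[
 \|x^N\|\ge c\nu^N,\qquad\|y^N\|\ge c\nu^N,\qquad
 \mathcal G_0(X^N,y)\ge c\nu^N.
\]
\end{theorem}

We apply Lemma~\ref{lem:descent} to the coordinates of $p$ in cyclic order.
The last and longest step of each descent throws the next coordinate to a
large negative value. While that coordinate returns, its multiplier becomes
large, and the next descent starts on a larger scale. The following lemma
describes the return. Put
\[
 \sigma=(1-\delta^2)t^2/4,\qquad n_1=2+\lceil2t^{-2}\rceil.
\]

\begin{lemma}\label{lem:return}
Consider one coordinate and omit its index. Let $p^{l-1}=0$, $p^l=-a<0$ and
$\tau_{l-1}\ge2/t$. Suppose that another coordinate forces $\tau_k\le\delta$
for $k\ge l$. For $k=l,l+1,\dots$, stop if $F^k\ge\sigma^2a$, and otherwise
set $p^{k+1}=\min\{F^k,0\}$. Then the process stops at an index $n<l+n_1$,
and $p^k\in[-a,0]$ for $l\le k\le n$. Moreover, $u^k=u^l$ for $l\le k<n$,
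and $u^n\ge u^l$ with equality unless $p^n=0$.
\end{lemma}

\begin{proof}
Since $\bar p^l\le-a$, we have $F^l<0$, and~\eqref{free} gives
$w^{l+1}\ge-a/\tau_{l-1}+ta\ge ta/2$. As long as $F^k\le0$, we have
$\bar p^k\le0$, $u^{k+1}=u^k$ and $w^{k+1}\ge w^k$. So $p$ increases by at
least $t^2a/2$ in each such iteration while staying nonpositive. Hence the
first index $r$ with $F^r>0$ satisfies $l<r\le l+2t^{-2}$. If the process
stops at $r$, we are done.

Otherwise $F^r<\sigma^2a\le\sigma a$. By~\eqref{free},
$F^r-p^r\ge\tau_r(1-\tau_r^2)w^r\ge2\sigma a$, so $p^r\le-\sigma a$. Now
$p^{r+1}=0$ and $u^{r+1}>u^r$. Since $\theta_{r+1}\ge t$, we get
\[
 F^{r+1}=(1-\tau_{r+1}^2)\theta_{r+1}|p^r|\ge(1-\delta^2)t\sigma a
 \ge\sigma^2a,
\]
and the process stops at $r+1$.
\end{proof}

The rest of this section proves Theorem~\ref{th:exp}. There are three
parameters: a large $\Lambda\ge2$, a small $\eta\le2^{-n_0}$, and a large
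$m\ge3$. They will be fixed in this order. The letter $C$ denotes constants
that depend only on $t,\delta,\Gamma,c_0,\kappa$, and so not on
$\Lambda,\eta,m$. Put
\[
 B=\frac{n_0+n_1+3}{\sigma^2},\qquad b_j=\Lambda^j,\qquad a_j=Bb_j.
\]
Subscripts of the vectors $p,y,u,w$ and of the unit vectors $e_j\in\R^m$ are
read modulo $m$.

\subsection{The iterates}
Stage $j\ge1$ consists of the indices $s_j\le k<s_{j+1}$ and begins with
$p^{s_j}=b_je_j$. We start with $s_1=1$, $p^0=p^1=b_1e_1$ and $y^1=a_1e_1$.
Write $U_j=u_j^{s_j}$. A stage has three parts.
\begin{enumerate}
\item[(a)] Keep $p^k=b_je_j$ up to the first index $l_j>s_j$ with
$y_j^{l_j}\le U_j$.
\item[(b)] Apply Lemma~\ref{lem:descent} to coordinate $j$, keeping the
others at zero, up to the first index $N_j$ with
$\pi_j:=p_j^{N_j}\le\eta b_j$.
\item[(c)] Set $p^{N_j+1}=\pi_je_j-a_{j+1}e_{j+1}$. Apply
Lemma~\ref{lem:return} to coordinate $j+1$ with $l=N_j+1$, keeping all other
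coordinates fixed. If it stops at $n$, put $s_{j+1}=n+1$.
\end{enumerate}

We first check that this is well defined. In (a) every trial has
$\bar p^k_j\ge b_j$. So $\tau_k\le\delta$, and $y_j$ decreases by at least
$tb_j$ per iteration. It starts from $U_j+w_j^{s_j}$, where
$0\le w_j^{s_j}\le(a_j+b_j)/t$. Hence $l_j-s_j\le C$. The first decrease is
at most $b_j+w_j^{s_j}$ and each later one is at most $b_j$. Therefore
\begin{equation}\label{wait}
 U_j-b_j\le y_j^{l_j}=u_j^{l_j}\le U_j.
\end{equation}

In (b), Lemma~\ref{lem:descent} gives
$n_0\le\log_2(1/\eta)\le N_j-l_j\le C\log(1/\eta)$. Together with (E), it
also gives
\begin{equation}\label{pump}
 \eta b_j/2\le\pi_j\le\eta b_j,\qquad
 \tau_{N_j}\ge\eta^{-1-\alpha}/C,\qquad\text{where }\alpha=\log_2\kappa>0.
\end{equation}
We take $\eta$ so small that $\tau_{N_j}\ge\max\{2/t,\tau_0\}$. In (c) we
have $\bar p_j^k=\pi_j\ne0$, which forces $\tau_k\le\delta$. So
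Lemma~\ref{lem:return} applies.

Thus each stage has at most $S=C\log(1/\eta)$ indices. A step in stage $j$
can exceed $\delta$ only in the final part of (b), where the steps are
nondecreasing. Hence
\begin{equation}\label{steps}
 \tau_{k-1}\le\tau_{N_j}\le\Gamma^S\qquad\text{for $k$ in stage $j$.}
\end{equation}

Next we estimate the slopes. Let $V_j=u_j^{s_j-1}$, with $V_1=0$, and let
$W_j=u_j^{s_{j+1}-1}=y_j^{s_{j+1}-1}$. The stopping condition of
Lemma~\ref{lem:return} and~\eqref{free} give
$U_j-V_j\ge\sigma^2a_j-b_j$, which also holds for $j=1$. After index $l_j$,
the multiplier $y_j$ decreases by at most $n_0b_j$ in (b) and by at most
$n_1b_j$ in (c). By~\eqref{wait} and the choice of $B$,
\begin{equation}\label{WV}
 W_j\ge V_j+b_j.
\end{equation}
In (a), $p_j^k=b_j$ and $u_j^k\ge u_j^{l_j}$. From $l_j$ to the end of the
stage, both $p_j^k$ and $u_j^k$ are nonincreasing. Consequently,
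\begin{equation}\label{mono}
 (p_j^k-p_j^n)(u_j^k-u_j^n)\ge0,\quad
 \pi_j\le p_j^k\le b_j,\quad u_j^k\ge W_j,\quad y_j^k\ge W_j
\end{equation}
for all $k,n$ in stage $j$.

\begin{lemma}\label{lem:slopes}
If $m$ is large enough, then $u^k\ge0$ componentwise for all $k$, and
\begin{align}
 u_j^k&\le Cb_j&&\text{for }k\le N_{j+m-1},\ j\ge2-m,\label{u1}\\
 u_j^k&\le W_j-b_j/2&&\text{for }k<s_j,\ j\ge1,\label{u2}\\
 u_j^k&\le W_j+C\pi_j&&\text{for }s_{j+1}\le k\le N_{j+m-1},\ j\ge1.
 \label{u3}
\end{align}
\end{lemma}

\begin{proof}
At $s=s_{j+1}$ the coordinate $p_j$ drops from $\pi_j$ to zero. Hence
\[
 y_j^s=W_j-\tau_{s-1}\pi_j,\qquad
 u_j^s=y_j^s+\pi_j/\tau_{s-1},\qquad
 y_j^{s+1}=y_j^s+\tau_s\theta_s\pi_j.
\]
After that the coordinate is at rest: $u_j^k=y_j^k=y_j^{s+1}$ for
$s<k\le N_{j+m-1}$. As $\tau_{s-1},\tau_s\in[t,\delta]$, this
proves~\eqref{u3}, and also $u_j^k\ge W_j-\pi_j$ in the same range.

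Nonnegativity follows by induction on $j$. A coordinate that has not yet
been used has zero slope. If $j\ge2$ and coordinate $j$ rests with a
nonnegative slope up to $N_{j-1}$, then by Lemma~\ref{lem:return}
\[
 0\le u_j^{N_{j-1}}+a_j/\tau_{N_{j-1}}\le u_j^k\le V_j
 \qquad\text{for }N_{j-1}<k<s_j.
\]
So $V_j\ge0$, which also holds for $j=1$, and $W_j\ge b_j$ by~\eqref{WV}. By
\eqref{mono} and the previous paragraph, $u_j^k\ge0$ up to $N_{j+m-1}$.

Consider the indices $N_{j-1}<k\le N_{j+m-1}$, with $N_0=0$. For them
$|w_j^k|\le Cb_j$ and $|\bar p_j^k|\le Cb_j$. At most $C$ of them have
$\bar p_j^k\ne0$, and those have $\tau_k\le\delta$. So $y_j$ changes by at
most $Cb_j$ in this range. Adding the ranges for $j,j-m,j-2m,\dots$ and
using $\Lambda\ge2$, we obtain~\eqref{u1}. For $j\le0$ its left-hand side is
zero.

For $N_{j-1}<k<s_j$, inequality~\eqref{u2} follows from $u_j^k\le V_j$
and~\eqref{WV}. For $k\le N_{j-1}$, \eqref{u1} gives
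$u_j^k\le Cb_{j-m}\le b_j/2\le W_j-b_j/2$ when $m$ is large.
\end{proof}

It remains to choose $(q^k)$. Put $q^0=0$,
$\omega_j=a_{j+1}/\tau_{N_j}$, and
\[
 v_k=2\omega_j\quad(s_j\le k\le N_j),\qquad
 v_k=\omega_j\quad(N_j<k<s_{j+1}).
\]
Then $(q^k)$ increases. By~\eqref{steps}, its increments in stage $j$ are at
most $2a_{j+1}$. Thus
\begin{equation}\label{q}
 q^{N_j+1}=q^{N_j}+a_{j+1},\qquad
 0<q^k\le4Sa_{j+1}\quad\text{for $k$ in stage $j$.}
\end{equation}

\subsection{The objective function}
We first interpolate a single stage. Its iterates lie in the subspace $X_j$
on which all coordinates except $p_j,p_{j+1},q$ vanish. By~\eqref{mono},
there is a convex piecewise linear $h_j\colon\R\to\R$ such that
$u_j^k\in\partial h_j(p_j^k)$ in stage $j$ and $h_j(s)=W_js$ for
$s\le\pi_j$. By convexity, $h_j(s)\ge W_js$ for all $s$.

Since $m\ge3$, coordinate $j+1$ is at rest for $s_j\le k\le N_j$. Let $R_j$
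be its constant slope there. By Lemma~\ref{lem:slopes},
$0\le R_j\le Cb_{j+1-m}$. In part (c) its slope equals $R_j+\omega_j$. The
only possible exception is the last index, where we may have $p_{j+1}=0$ and
slope $V_{j+1}>R_j+\omega_j$. Define the convex function
\[
 G_j(x)=h_j(p_j)+R_jp_{j+1}+(V_{j+1}-R_j-\omega_j)(p_{j+1})_+
 +\omega_j\max\{-2q,\ p_{j+1}-q-q^{N_j}\}.
\]
The second entry of the maximum minus the first equals
$p_{j+1}+q-q^{N_j}$. At $x^k$ this is nonpositive for $s_j\le k\le N_j$. It
is nonnegative for $N_j<k<s_{j+1}$, by~\eqref{q} and
$p_{j+1}^k\ge-a_{j+1}$. Comparing slopes, we see that for $k$ in stage $j$
\begin{equation}\label{Gsub}
 G_j(x)\ge G_j(x^k)+\lr{\xi^k,x-x^k}\qquad\forall x\in X_j.
\end{equation}

Also, $G_j(0)=0$ and $G_j(x^k)\ge W_jp_j^k-R_ja_{j+1}-2\omega_jq^k$. Put
$E_j=\eta b_j^2/8$. By~\eqref{pump} and~\eqref{q},
\begin{equation}\label{small}
 R_ja_{j+1}+2\omega_jq^k
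 \le C\bigl(\Lambda^{2-m}+\Lambda^2\eta^{1+\alpha}\log(1/\eta)\bigr)b_j^2
 \le E_j,
\end{equation}
provided that $\eta$ is small for the given $\Lambda$, and then $m$ is
large. For $k$ in stage $j$ define
\[
 \ell_k(x)=G_j(x^k)-E_j+\lr{\xi^k,x-x^k}.
\]
Using~\eqref{Gsub} at $x=0$, then~\eqref{small} and
$W_jp_j^k\ge b_j\pi_j\ge4E_j$, we get
\begin{equation}\label{margins}
 \ell_k(x)\le\lr{\xi^k,x}-E_j\quad\forall x,\qquad
 \ell_k(x^k)\ge W_jp_j^k-2E_j\ge2E_j.
\end{equation}

We now verify the hypothesis of~\eqref{interp}. Let $k$ be in stage $j$ and
$n$ in stage $i$. For $i=j$ it follows from~\eqref{Gsub}. Let $i\ne j$.
Since $u^n\ge0$, $p_{j+1}^k\le0$ and $v_nq^k\ge0$, we have
$\lr{\xi^n,x^k}\le u_j^np_j^k$. By~\eqref{margins},
\[
 \ell_n(x^k)-\ell_k(x^k)\le\Delta:=(u_j^n-W_j)p_j^k+2E_j-E_i.
\]
There are three cases.
\begin{itemize}
\item If $i<j$, then~\eqref{u2} gives $\Delta\le-b_j\pi_j/2+2E_j\le0$.
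\item If $j<i\le j+m-2$, then~\eqref{u3} gives
$\Delta\le C\pi_jb_j+2E_j-E_i\le(C-\Lambda^2)E_j$.
\item If $i\ge j+m-1$, we apply~\eqref{u1} to the representative of $j$
modulo $m$ in $\{i+2-m,\dots,i+1\}$. It gives $u_j^n\le Cb_{i+1}$. Hence
$\Delta\le Cb_{i+1}b_j-E_i\le(C\Lambda^{2-m}-\eta/8)b_i^2$.
\end{itemize}
Fix $\Lambda$ so that the second bound is nonpositive. Then fix $\eta$ as
required after~\eqref{pump} and in~\eqref{small}. Finally, fix $m$ so large
that Lemma~\ref{lem:slopes} and~\eqref{small} hold and the third bound is
nonpositive. None of these choices depends on the stage.

\begin{proof}[Proof of Theorem~\ref{th:exp}]
With the parameters fixed, there is $M\ge1$ such that $\|x^k\|\le Mb_j$ and
$\|\xi^k\|\le Mb_j$ for all $j$ and all $k$ in stage $j$. Let
$\lambda=\eta/(4M^2)$ and
\[
 g(x)=\max\bigl\{\lambda\|x\|^2,\ \sup\nolimits_k\ell_k(x)\bigr\}.
\]
By~\eqref{margins}, $\lambda\|x^k\|^2\le2E_j\le\ell_k(x^k)$. So
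$g(x^k)=\ell_k(x^k)$, and~\eqref{incl} holds. Again by~\eqref{margins},
\[
 \ell_k(x)\le Mb_j\|x\|-\eta b_j^2/8\le2M^2\|x\|^2/\eta.
\]
This proves the two-sided bound on $g$. It implies that $x=0$ is the only
solution of~\eqref{model} and that $\partial g(0)=\{0\}$. Hence the origin
is the only saddle point, and $\mathcal G_0(x,y)=g(x)$.

The steps are bounded by~\eqref{steps}. An index $N$ belongs to a stage
$j\ge N/S$. There $y_j^N\ge W_j\ge b_j$, and $q^N\ge a_j$ if $j\ge2$. So
$\|y^N\|$ and $q^N$ are bounded below by a positive multiple of $\nu^N$,
where $\nu=\Lambda^{1/S}$. Finally, $q^0=0$ and $\bar q^k\ge q^k>0$.
Therefore the last coordinate of $X^N$ is at least a positive multiple of
$\nu^N/N$. The bound on the gap follows from $g(X^N)\ge\lambda\|X^N\|^2$.
\end{proof}

\begin{remark}
On a finite horizon the example can be made a linear program. Replace $g$ by
$\max\{\frac{\eta}{4M}\|x\|_\infty,\ell_1(x),\dots,\ell_N(x)\}$. By
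\eqref{margins}, the origin is still a saddle point and the first $N$
iterations are unchanged. The dimension, $K$ and the starting point do not
depend on $N$, and the initial gap is bounded in $N$. Nevertheless, the gap
at $X^N$ is exponentially large in $N$.
\end{remark}

\section{Conclusion}
The bound $\theta_k^2\le1+\theta_{k-1}$ in PDAL tolerates a bounded
nonnegative additive excess exactly when the excess is summable. A constant
excess, or a fixed trial factor above the golden ratio, can cause
exponential divergence. In contrast to adaptive gradient methods, a stricter
local test does not compensate for faster growth.

These are worst-case statements. The examples are tailored to the parameters
and use exact arithmetic, since their long steps are accepted with
$y^{k+1}=y^k$. We do not know whether the dimension in
Theorem~\ref{th:exp} can be bounded independently of the rule and the
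parameters. Our results also leave open the fixed factors
$\gamma\in(1,\varphi]$, which can violate the bound of~\cite{MP} after
backtracking but do not have property (U).

\end{document}
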